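# The price of $m$ cells: linear-oracle complexity of an explicit minimum of smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an explicitly given minimum of $m$ convex functions with $L$-Lipschitz gradients. The feasible set is compact and convex, has diameter at most $D$, and is accessed through a linear minimization oracle. The initial error is at most $LD^2$ and the dimension is unrestricted. We seek a point at which an active piece has Frank–Wolfe gap at most $\varepsilon$. For $m$ and $\kappa=LD^2/\varepsilon$ above an absolute constant, we prove that the randomized oracle complexity is $\Theta(\kappa\min\{m^{1/3},\kappa\})$. The hard objectives are convex on each of at most $m$ convex cells, so the transient phase in the $\mathcal O(1/k)$ rate for piecewise star-convex functions cannot be removed by any method. For quadratic pieces with a common Hessian we obtain a smaller exponent of $m$. Up to logarithmic factors it is at least $1/4$ and at most $2-\sqrt3+\eta\approx0.268+\eta$, for every $\eta>0$. Its exact value is left open.

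## 1 Introduction

A minimum of finitely many smooth convex functions is one of the simplest nonsmooth difference-of-convex (DC) objectives. The squared distance to a finite set is an example. We consider such objectives over a compact convex set $\mathcal C$ on which linear functions can be minimized, and ask how the number of linear minimizations must grow with the number $m$ of pieces.

For one piece the answer is classical. With $\kappa=LD^2/\varepsilon$, the Frank–Wolfe method needs $\mathcal O(\kappa)$ oracle calls, and this order is optimal [6, 9]. Recent lower bounds for convex objectives cover smooth or strongly convex sets and unrestricted randomized methods [5, 12, 13]. For nonconvex and DC objectives the general guarantee is $\mathcal O(\kappa^2)$ [7, 8, 10].

Díaz Millán, Ferreira and Ugon [4] introduced an intermediate class, the piecewise star-convex functions. One of their main examples is a minimum of $m$ quadratics with a common Hessian [4, Example 4.6]. For finitely many cells, their Theorem 5.5 gives the convex rate, with a constant independent of $m$, after an unspecified number of iterations. They ask for a quantitative description of this transient phase.

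We study the question in the setting most favorable to the method: all pieces are known, and only oracle calls are counted. The goal is a gap of at most $\varepsilon$ for an active piece, starting from an error of at most $LD^2$. For large $m$ and $\kappa$, and in unrestricted dimension, we prove the following bounds for randomized methods.

| Pieces | Lower bound | Upper bound |
|---|---|---|
| smooth and convex, with or without convex cells | $\Omega(\kappa\min\{m^{1/3},\kappa\})$ | $\mathcal O(\kappa\min\{m^{1/3},\kappa\})$ |
| quadratic with a common Hessian | $\widetilde\Omega(\kappa\min\{m^{1/4},\kappa\})$ | $\widetilde{\mathcal O}_\eta(\kappa\min\{m^{2-\sqrt3+\eta},\kappa\})$ |

Here $\eta>0$ is arbitrary and the tilde hides powers of $\log(m\kappa)$. Thus the cells carry an unavoidable polynomial cost, although a much smaller one than the $m\kappa$ calls needed to solve every piece. With about $\kappa^3$ convex cells, piecewise star-convexity gives no improvement on $\kappa^2$.

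Several ingredients come from earlier work. Sampling before descending, and hiding a solution at the end of a random path, go back to Aldous's work on local search [2]; see also [1]. Orthogonal vertices underlie the lower bounds of [6, 9]. Random orthonormal vectors are a standard tool against randomized methods [3, 14], and balls of varying radius are used to control a linear oracle in [13]. Our construction turns the oracle into a membership test whose price can be tuned, and our algorithms balance the number of sampled pieces against the accuracy to which they are solved.

Section 2 collects auxiliary facts, and Section 3 states the problem. Section 4 constructs the hard examples and proves the lower bounds. Section 5 presents the algorithm and its analysis, and Section 6 concludes.

## 2 Preliminaries

This section fixes notation and recalls standard facts. Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $\|x\|_Q^2=x^\top Qx$ for $Q\succeq0$. If $\nabla\varphi$ is $L$-Lipschitz, then
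$$\varphi(x+v)\le\varphi(x)+\nabla\varphi(x)^\top v+\tfrac L2\|v\|^2.\tag{1}$$
If $\varphi$ is quadratic with Hessian $Q\succeq0$ and $x^*$ minimizes it over a convex set containing $x$, then
$$\tfrac12\|x-x^*\|_Q^2\le\varphi(x)-\varphi(x^*).\tag{2}$$

**Proposition 2.1** ([6, Theorem 1]). *Let $\varphi$ be convex with $L$-Lipschitz gradient, and let $\mathcal C$ be compact and convex with diameter at most $D$. From any starting point in $\mathcal C$, $k\ge1$ Frank–Wolfe steps with stepsizes $2/(t+2)$ give $x\in\mathcal C$ with $\varphi(x)-\min_{\mathcal C}\varphi\le2LD^2/(k+2)$.*

Following [4, Definition 4.3], $f$ is *piecewise star-convex* on $\mathcal C$ if $\mathcal C$ is divided into convex cells with the following property. For each $x$ in a cell, some minimizer $x^*$ of $f$ on that cell satisfies
$$f(\lambda x^*+(1-\lambda)x)\le\lambda f(x^*)+(1-\lambda)f(x),\qquad\lambda\in[0,1].$$
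As in the examples of [4], our cells are closed and may meet along hyperplanes. A continuous function that is convex on each of finitely many compact convex cells has this property.

## 3 The optimization problem

We consider
$$\min_{x\in\mathcal C}f(x),\qquad f:=\min_{i\in[m]}\varphi_i,$$
under the following standing assumption.

**(H1)** Each $\varphi_i:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient. The set $\mathcal C$ is compact and convex, with diameter at most $D$. A point $x^0\in\mathcal C$ with $f(x^0)-\min_{\mathcal C}f\le LD^2$ is given.

This is a DC problem in the sense of [4], with $g=\frac L2\|\cdot\|^2$ and $h=\max_i(g-\varphi_i)$. Some results also use a second assumption.

**(H2)** $\varphi_i(x)=\frac12x^\top Qx+b_i^\top x+c_i$, with the same matrix $Q$ for all $i$.

An index $i$ is *active* at $x$ if $\varphi_i(x)=f(x)$. Its *cell* is the set of points of $\mathcal C$ at which it is active. Put
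$$F_i:=\min_{\mathcal C}\varphi_i,\qquad G_i(x):=\max_{v\in\mathcal C}\nabla\varphi_i(x)^\top(x-v)\ \ge\ \varphi_i(x)-F_i .$$

**Definition 3.1.** Let $0<\varepsilon\le LD^2$. An *$\varepsilon$-solution* is a pair $(x,i)$ such that $x\in\mathcal C$, $i$ is active at $x$, and $G_i(x)\le\varepsilon$.

A *method* knows the pieces and $x^0,L,D,\varepsilon$. It may submit any vector $c$ to an oracle, which returns a minimizer of $c^\top v$ over $\mathcal C$ according to a fixed rule that is part of the instance. Queries and output are arbitrary measurable functions of the earlier answers and a random seed. The cost is the worst-case number of calls, and we require success with probability at least $2/3$.

**Remark 1.** The number $G_i(x)$ is the gap $|\omega(x,u)|$ of [4] for the subgradient $u=\nabla g(x)-\nabla\varphi_i(x)$. Its vanishing is weak directional stationarity in the sense of [11]. An $\varepsilon$-solution minimizes $f$ on its cell to within $\varepsilon$.

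This conclusion fails for convex combinations of such subgradients. For $f(x)=x^2/2-|x|$ on $[-1,1]$, the choice $u=0$ gives gap zero at $x=0$, which maximizes $f$ on both cells. So [4, Proposition 4.9 and Corollary 4.10] need a restriction on the subgradient, such as ours. Our lower bounds do not address the weaker certificate that allows convex combinations.

## 4 Piecewise star-convex functions that hide a path

In this section we build one family of feasible sets and two objectives on it. By scaling, we may take $L=1$ and $D=3$. Fix an integer $T\ge12$ and a number $B$, to be specified in each example, and set
$$\gamma:=48\varepsilon,\qquad 8\gamma T\le B\le\tfrac1{640},\qquad K:=\Big\lfloor\frac1{640B}\Big\rfloor .\tag{3}$$

Let $V$ be the set of *nodes* $(j,s,s')$ with $0\le j\le T$ and $s,s'\in[T]$. We call $j$ the *layer* of the node. There is an arc from $(j,s,s')$ to each node $(j+1,s',s'')$. A sequence $\sigma_0,\dots,\sigma_{T+1}\in[T]$ with $\sigma_0=\sigma_1=\sigma_2=1$ determines a path of *true* nodes
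$$a_j:=(j,\sigma_j,\sigma_{j+1}),\qquad0\le j\le T.$$
All other nodes are *false*.

Each node $a$ receives a set $E_a$ of $K$ vectors in $\mathbb R^d$, called *tokens*. All tokens together are orthonormal. We write points as $x=(y,z,w)\in\mathbb R^V\times\mathbb R^V\times\mathbb R^d$, and $\mathbf 1_a$ for the coordinate vectors of $\mathbb R^V$. A *generator* is a point
$$(\mathbf 1_a,\mathbf 1_{a'},e+e'),\qquad(a,a')\text{ an arc},\quad e\in E_a\cup\{0\},\quad e'\in E_{a'}\cup\{0\}.$$
Its *rank* is the number of tokens it contains. It is *admissible* if $e\ne0$ when $a$ is false and $e'\ne0$ when $a'$ is false.

Let $\mathcal P$ be the convex hull of the admissible generators. Let $\mathcal C$ be the convex hull of the closed balls of radius $\rho\cdot\operatorname{rank}(v)$ about the admissible generators $v$, where $0<\rho\le1/25$. Both sets contain
$$v_j:=(\mathbf 1_{a_j},\mathbf 1_{a_{j+1}},0),\qquad0\le j<T.$$
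We take $x^0:=v_0$, which does not depend on $\sigma$. Every point of $\mathcal C$ is within $2\rho$ of $\mathcal P$, and $\operatorname{diam}\mathcal C\le\sqrt8+4\rho\le3$.

**Lemma 4.1.** *Let $x\in\mathcal P$ and $p_a:=y_a+z_a$. Then $y,z$ are probability vectors and $p_a\le1$. Moreover,*
$$p_a\le\sqrt K\,\|w\|\quad(a\text{ false}),\qquad z_{a_{j+1}}\ge y_{a_j}-\sqrt{TK}\,\|w\|\quad(j<T).$$

*Proof.* The first assertions hold at every generator. For false $a$, the identity $p_a=\sum_{e\in E_a}e^\top w$ holds at every admissible generator, and hence on $\mathcal P$. The first inequality follows by Cauchy–Schwarz. For the second, $y_{a_j}$ is at most the sum of $z_{a'}$ over the successors $a'$ of $a_j$. The false successors have fewer than $TK$ tokens in total, so they contribute at most $\sqrt{TK}\|w\|$. ∎

In both examples the pieces have the form $g_0-\ell$, where
$$g_0(x):=\tfrac12\|w\|^2+\tfrac\varepsilon2(\|y\|^2+\|z\|^2)$$
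and the *reward* $\ell$ is a smooth concave function of $(y,z)$. The rewards depend neither on $\sigma$ nor on the tokens. We take $\rho$ so small that each piece changes by at most $\varepsilon/2$ between points of $\mathcal C$ at distance at most $2\rho$. This and all later smallness conditions on $\rho$ depend only on $T$ and $\varepsilon$, not on $d$.

Call a reward $\ell$ *acceptable* if, at some point of $\mathcal C$, its piece is active and within $\varepsilon$ of its minimum over $\mathcal C$. The reward of an $\varepsilon$-solution is acceptable.

**Lemma 4.2.** *Let $\ell$ be acceptable and vary by at most $9B/2$ on $\mathcal P$. Then some $x\in\mathcal P$ has the following properties.*

*(i) $\ell'(x)\le\ell(x)+\varepsilon$ for every reward $\ell'$.*

*(ii) $\frac12\|w\|^2+\ell(v_j)-\ell(x)\le3\varepsilon$ for every $j<T$.*

*(iii) $p_a\le1/8$ for every false $a$.*

*(iv) If $\ell(v_j)-\ell(x)\ge\gamma(1-y_{a_j})$, then $y_{a_j}\ge15/16$ and $z_{a_{j+1}}\ge7/8$.*

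*Proof.* Take $x\in\mathcal P$ within $2\rho$ of the point in the definition. The choice of $\rho$ gives (i). It also gives (ii), because $g_0(v_j)=\varepsilon$. By (ii), $\|w\|^2\le10B$, so (iii) follows from Lemma 4.1 and $10KB\le1/64$.

Under the hypothesis of (iv), item (ii) gives $1-y_{a_j}\le1/16$ and $\|w\|^2\le6\varepsilon$. Since $6\varepsilon TK\le KB/64\le1/256$, Lemma 4.1 completes the proof. ∎

The first objective has about $T^3$ pieces. One term selects a layer and another selects a node. Keeping these two choices separate makes the cells convex.

**Example 4.3.** Take $B:=100\gamma T$. Let $Y_k$ be the sum of $y_a$ over all layers at least $k$, and define
$$\nu_i:=2\gamma\sum_{k=1}^i(Y_k+3Y_{k-1}-2)\quad(0\le i\le T+1),\qquad\xi_a:=4y_a+5z_a .$$
Let $R(t):=\gamma t-B\,H(4-t)$, where
$$H(t):=\begin{cases}0,&t\le0,\\2t^2,&0\le t\le1/4,\\t-1/8,&t\ge1/4.\end{cases}$$
Then $R$ is concave, $R'\ge\gamma$, and $R$ is affine on $(-\infty,15/4]$. The rewards are
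$$\ell_*:=\gamma y_{a_0}-B/4,\qquad\ell_{i,a}:=\nu_i+R(\xi_a)\quad(a\text{ in layer }j,\ i\in\{j,j+1\}).$$
There are at most $3T^3$ of them. Their gradients are $164B$-Lipschitz, so the pieces have $1$-Lipschitz gradients. On $\mathcal P$, the absolute value and the variation of each reward are at most $4B$. In particular, (H1) holds.

**Proposition 4.4.** *For small $\rho$, all cells in Example 4.3 are convex, so $f$ is piecewise star-convex on $\mathcal C$. Every acceptable reward has the form $\ell_{i,a_T}$.*

*Proof.* We begin with two estimates. On $\mathcal P$,
$$|\nu_i+\gamma\xi_a-\gamma y_{a_0}|\le4\gamma(T+1)+5\gamma\le5\gamma T .$$
For small $\rho$, this quantity is at most $6\gamma T$ on $\mathcal C$. Since $H(1/4)=1/8$ and $H(1/2)=3/8$, we have on $\mathcal C$
$$\xi_a\ge\tfrac{15}4\ \Rightarrow\ \ell_{i,a}\ge\ell_*+\gamma,\qquad\quad\xi_a\le\tfrac72\ \Rightarrow\ \ell_{i,a}\le\ell_*-\gamma.\tag{4}$$

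Next, let $a$ lie in layer $j$, and suppose that $\xi_a\ge3.4$ at a point of $\mathcal P$. Then $p_a\ge0.68$, so $y$ has mass at least $0.68$ on layers $j-1$ and $j$. Hence $Y_k+3Y_{k-1}-2$ is at least $0.04$ for $k\le j$, and at most $-0.72$ for $k\ge j+2$. For small $\rho$, it follows that on $\mathcal C$
$$\xi_a>\tfrac72\ \Rightarrow\ \operatorname{argmax}_i\nu_i\subset\{j,j+1\}.\tag{5}$$

*The cells.* Suppose that $\ell_{i,a}$ is active. Then $\xi_a>7/2$ by (4). If $b$ maximizes $\xi$ and $k$ maximizes $\nu$, then $\ell_{k,b}$ is one of the rewards, by (5). As $R$ is strictly increasing, the cell of $\ell_{i,a}$ is therefore
$$\{x\in\mathcal C:\ \xi_a\ge\xi_b\ \forall b,\quad\nu_i\ge\nu_k\ \forall k,\quad\ell_{i,a}\ge\ell_*\},$$
which is convex. By (4), the cell of $\ell_*$ is
$$\{x\in\mathcal C:\ \xi_a\le15/4\text{ and }\ell_{i,a}\le\ell_*\text{ for all }(i,a)\}.$$
It is convex because $R$ is affine in this range. Distinct cells meet only in hyperplanes, and $f$ is convex on each cell.

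*The acceptable rewards.* Let $\ell$ be acceptable and take $x$ from Lemma 4.2. If $\ell=\ell_*$, item (iv) gives $\xi_{a_0}\ge15/4$. If $\ell=\ell_{i,a}$ with $a$ false, item (iii) gives $\xi_a\le5/8$. In both cases (4) contradicts item (i).

It remains to exclude $\ell=\ell_{i,a}$ with $a=a_j$ and $j<T$. The affine function $\nu_i+\gamma\xi_a$ majorizes $\ell$ and agrees with it at $v_j$. At a generator whose arc starts in layer $k$, the value of $\nu_i$ is $4\gamma i$ if $k\ge i$, is $4\gamma i-2\gamma$ if $k=i-1$, and is at most $4\gamma i-10\gamma$ otherwise. Compare a generator with $v_j$.

- If its arc starts at $a$, the affine function has the same value.
- If its arc ends at $a$, then $\gamma\xi_a$ gains $\gamma$ and $\nu_i$ loses at least $2\gamma$.
- Otherwise $\gamma\xi_a$ loses $4\gamma$ and $\nu_i$ gains at most $2\gamma$.

Thus $\ell(v_j)-\ell(x)\ge\gamma(1-y_a)$. Item (iv) now yields $\xi_a\le65/16$, $\xi_{a_{j+1}}\ge70/16$ and $\nu_{j+1}\ge\nu_j$. Hence $\ell_{j+1,a_{j+1}}(x)\ge\ell(x)+5\gamma/16$, contradicting item (i). ∎

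The second objective has affine rewards. It uses additional pieces along the arcs in place of the nonlinear function $R$.

**Example 4.5.** Let $J$ be the least positive integer with $2^{J+2}\ge8T(J+2)$. Set
$$B:=2^{J+2}\gamma,\qquad\beta_r:=2^{r+1}\gamma,\qquad c_j:=j(J+2)\gamma .$$
Then $J=\mathcal O(\log T)$, $B=\mathcal O(\gamma T\log T)$ and $c_T\le B/8$. Put $\tilde p_a:=p_a$ for $a\ne a_0$, and $\tilde p_{a_0}:=1$. For each node $a$ in layer $j$, each arc $(a,a')$ and each $r\in[J]$, take the rewards
$$\ell_a:=c_j+\gamma y_a+B\tilde p_a,\qquad\ell_{a,a',r}:=c_j+(r+1)\gamma+(B-\beta_r)\tilde p_a+\beta_rp_{a'}.$$
There are at most $2JT^4$ rewards, all with values in $[0,9B/8]$ on $\mathcal P$. Assumptions (H1) and (H2) hold with a positive definite $Q$, so this is an instance of [4, Example 4.6].

**Proposition 4.6.** *In Example 4.5, no reward other than $\ell_{a_T}$ is acceptable.*

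*Proof.* Let $\ell$ be acceptable and take $x$ from Lemma 4.2. Let $W$ denote $B\tilde p_a$ if $\ell=\ell_a$, and $(B-\beta_r)\tilde p_a+\beta_rp_{a'}$ if $\ell=\ell_{a,a',r}$. Since $\ell\le W+B/8$ and $\ell_{a_0}\ge B$, item (i) gives $W>3B/4$. If $a$ were false, item (iii) and $\beta_r\le B/2$ would give $W\le9B/16$. So $a=a_j$ for some $j$. Each of the following cases contradicts item (i).

If $\ell=\ell_{a,a',r}$ with $a'$ false, then $p_{a'}\le1/8$, and hence $\tilde p_a>3/4$. Therefore
$$\ell_a-\ell\ge\tfrac58\beta_r-(r+1)\gamma\ge\gamma/2.$$

If $\ell=\ell_{a,a',r}$ with $a'$ true, item (ii) gives $\beta_r(1-p_{a'})\le3\varepsilon$. Therefore
$$\ell_{a,a',r+1}-\ell=\gamma+\beta_r(p_{a'}-\tilde p_a)\ge\gamma-3\varepsilon .$$
For $r=J$, the formula for $\ell_{a,a',J+1}$ gives $c_{j+1}+Bp_{a'}\le\ell_{a'}$, and we use $\ell_{a'}$ instead.

If $\ell=\ell_{a_j}$ with $j<T$, item (iv) gives $p_{a_{j+1}}\ge7/8$. Therefore
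$$\ell_{a_j,a_{j+1},1}-\ell\ge2\gamma-\gamma-\tfrac{4\gamma}8=\gamma/2.\qquad∎$$

In both examples a successful method must identify $a_T$. We first bound the cost of doing so with tests of the form "is this node true?".

**Lemma 4.7.** *Let $\sigma_3,\dots,\sigma_{T+1}$ be independent and uniform on $[T]$. A deterministic procedure making at most $q$ tests includes $a_T$ among the tested nodes with probability at most $7q/T^2$.*

*Proof.* Consider a responder that keeps an index $j$, initially $1$, and a set $X\subset[T]$, initially empty. It answers correctly for nodes in layers at most $j$ and for the successors $(j+1,\sigma_{j+1},s)$ of $a_j$. When such a successor is false, it adds $s$ to $X$. When the successor is true, or when $|X|\ge T/2$, it reads $\sigma_{j+2}$, increases $j$ by one and empties $X$. It answers "false" to every other test.

While $j<T$, condition on everything the responder has learned. Then $\sigma_{j+2}$ is uniform on $[T]\setminus X$, and the later entries are independent and uniform. A wrong answer requires a true node in a layer at least $j+2$. Each answer is therefore wrong with probability at most $2/T^2$.

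Each test finds the true successor with probability at most $2/T$, and at most $2q/T$ increases of $j$ are caused by $|X|\ge T/2$. So the expected number of increases is at most $4q/T$. If the procedure tests $a_T$ when given correct answers, then the responder either errs or reaches $j=T$. By Markov's inequality, this has probability at most
$$\frac{2q}{T^2}+\frac{4q}{T(T-1)}\le\frac{7q}{T^2}.\qquad∎$$

The lower bounds follow because each test costs at least $K/2$ oracle calls.

**Theorem 4.8.** *There are absolute constants $c_0,m_0>0$ such that the following holds when $\min\{m,\kappa\}\ge m_0$. Consider instances satisfying (H1), with at most $m$ pieces and of unrestricted dimension.*

*(i) A randomized method that finds an $\varepsilon$-solution with probability at least $2/3$ whenever all cells are convex needs at least $c_0\kappa\min\{m^{1/3},\kappa\}$ calls.*

*(ii) A randomized method that does so whenever (H2) holds with $Q\succ0$ needs at least $c_0\kappa U/\log^2U$ calls, where $U:=\min\{m^{1/4},\kappa\}$.*

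*Both statements remain true if $G_i(x)\le\varepsilon$ is relaxed to $\varphi_i(x)\le F_i+\varepsilon$.*

*Proof.* We show that $N:=\lfloor KT^2/30\rfloor$ calls do not suffice in either example.

Order the generators independently of $\sigma$. For $c=0$ the oracle returns $v_0$. For $c\ne0$ it selects the first admissible generator $v$ that minimizes the score
$$c^\top v-\rho\operatorname{rank}(v)\|c\|,$$
and returns $v-\rho\operatorname{rank}(v)c/\|c\|$. This is an exact linear minimizer over $\mathcal C$.

Draw the tokens as a uniformly random orthonormal family, independent of $\sigma$, and fix the seed of the method. Consider any list of fewer than $N$ generators, admissible or not, specified by their arcs and token indices. Feed the method the corresponding answers, and let $c$ be its next query, or $c=0$ if there is none.

Given the tokens that occur in the list, $c$ is fixed. Every other token $e$ is then uniform on the unit sphere of a subspace of dimension at least $d-2N$. Identifying $e$ with $(0,0,e)$, Chebyshev's inequality gives
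$$\Pr\big[c\ne0\text{ and }|c^\top e|\ge\rho\|c\|\big]\le\frac1{\rho^2(d-2N)}.$$
The number of lists and tokens does not depend on $d$. For large $d$, with probability at least $9/10$ none of these events occurs. This condition does not involve $\sigma$. Fix tokens that satisfy it.

Call a node *exhausted* once all its tokens have occurred in selected generators. Let $c\ne0$ be a query, and consider an admissible generator that has no token at an endpoint that is not exhausted. Inserting an unused token $e$ of that endpoint keeps the generator admissible and changes its score by $c^\top e-\rho\|c\|<0$. Such a generator is therefore never selected.

Consequently, the answers can be computed from the tokens and from tests of the exhausted nodes alone. At most $2N/K$ nodes become exhausted. If the method outputs $\ell_{i,a}$ or $\ell_a$, we also test $a$. By Propositions 4.4 and 4.6 and Lemma 4.7, the probability of success, averaged over seeds, tokens and $\sigma$, is at most
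$$\frac1{10}+\frac{7(2N/K+1)}{T^2}\le\frac1{10}+\frac7{15}+\frac7{144}<\frac23 .$$
So some fixed instance defeats the method.

Finally, $K\ge1/(1280B)$ and $\kappa=9/\varepsilon$. For (i), take $T$ to be a small constant multiple of $\min\{m^{1/3},\kappa\}$, rounded down, in Example 4.3. For (ii), do the same with $U/\log U$ in Example 4.5. Then (3) holds and there are at most $m$ pieces. The number $N$ is $\Omega(\kappa T)$ in the first case and $\Omega(\kappa T/\log T)$ in the second. ∎

**Remark 2.** Suppose that a method finds $\varepsilon$-solutions within $N_0(m)+C(m)\kappa$ calls on all instances in (i). Letting $\kappa\to\infty$ gives $C(m)\ge c_0m^{1/3}$. This applies to the algorithm of [4], with $L_0=L$ and subgradients taken from active pieces. The constant in [4, Theorem 5.5] is independent of $m$. Hence, for large fixed $m$, the transient index of that theorem is unbounded over instances satisfying (H1) with fixed $L$ and $D$.

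## 5 A Frank–Wolfe algorithm with sampled pieces

We now turn to upper bounds. In this section we scale so that $L=D=1$, and thus $\kappa=1/\varepsilon$. For $\delta\in(0,1]$, let $\operatorname{Min}(i,\delta)$ denote a point $z\in\mathcal C$ with $\varphi_i(z)\le F_i+\delta$. By Proposition 2.1, it costs at most $3/\delta$ calls. For $A\subset[m]$, write $f_A:=\min_{i\in A}\varphi_i$.

An *anchor system* on $A$ is a possibly empty list of weights $\tau_l>0$ and points $z_i^l\in\mathcal C$, $i\in A$, such that
$$\tau:=\sum_l\tau_l\le\tfrac18,\qquad\sum_l\tau_l\big(\varphi_i(z_i^l)-F_i\big)\le\tfrac\varepsilon8\quad(i\in A).$$
It defines the maps $\Pi_i(v):=(1-\tau)v+\sum_l\tau_lz_i^l$. For the exponent $1/3$ the list is empty and $\Pi_i$ is the identity. The basic routine uses fully corrective Frank–Wolfe steps (see [6]).

---

**Algorithm 1.** $\operatorname{Round}(A,x)$

**Step 0.** Choose $i$ active for $f_A$ at $x$. Let $x'$ be the better of $x$ and $\operatorname{Min}(i,\varepsilon)$ for $\varphi_i$. Set $c:=\varphi_i(x')$, $x_0:=\Pi_i(x')$, $\mathcal K_0:=\{x_0\}$ and $t:=0$.

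**Step 1.** If $f_A(x_t)\le c-2\varepsilon$, return $x_t$. The round is *successful*.

**Step 2.** Choose $i_t$ active for $f_A$ at $x_t$, and let $v_t$ be the oracle's answer to $\nabla\varphi_{i_t}(x_t)$. If $G_{i_t}(x_t)\le\varepsilon$, return $(x_t,i_t)$. The round is *terminal*.

**Step 3.** Set $\mathcal K_{t+1}:=\operatorname{conv}(\mathcal K_t\cup\{\Pi_{i_t}(v_t)\})$, and let $x_{t+1}$ minimize $\varphi_{i_t}$ over $\mathcal K_{t+1}$. Increase $t$ by one and go to Step 1.

---

Fix a depth $k\ge0$ and an integer $b\ge36$. Define
$$T_0=M_0:=b,\qquad q_l:=M_{l-1}T_{l-1},\qquad T_l:=q_lT_{l-1},\qquad M_l:=q_lT_l.\tag{6}$$
Then $T_{l+1}=M_lT_l^2$, which equals $T_l^4/T_{l-1}$ for $l\ge1$. So $T_l=b^{r_l}$, where
$$r_0=1,\qquad r_1=3,\qquad r_{l+1}=4r_l-r_{l-1}.$$
The ratios $\alpha_k:=r_k/r_{k+1}$ are $\frac13,\frac3{11},\frac{11}{41},\dots$, and they converge to $2-\sqrt3$. Let $\Lambda:=C_k\log(3m/\varepsilon)$, where $C_k$ is a sufficiently large constant.

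In the next procedure, a successful round replaces $x$ by its output. A terminal round makes the current invocation return that round's pair. Rounds use the anchor system with which the procedure was invoked.

---

**Algorithm 2.** $\operatorname{Search}_l(A,x)$

**Step 0.** Set $\theta:=f_A(x)-T_l\varepsilon$. If $l=0$, run rounds on $A$ until one is terminal. Otherwise run $T_l$ rounds on $A$ and set $S:=\emptyset$.

**Step 1.** Add to $S$ an index active for $f_A$ at $x$. Process each new member $i$ of $S$ as follows, until none is left.

- Compute $z_i^l:=\operatorname{Min}(i,q_l\varepsilon)$, and add to $S$ every $j\in A$ with $\varphi_j(z_i^l)\le\theta$.
- With probability $\min\{1,\Lambda/M_{l-1}\}$, independently of the past, *mark* $i$ and compute $\operatorname{Min}(i,T_{l-1}\varepsilon/2)$.

**Step 2.** Replace $x$ by the best point for $f_S$ among $x$ and all points computed so far in Step 1. Set $\mu:=f_S(x)$. Compute $(\bar x,i):=\operatorname{Search}_{l-1}(S,x)$, passing on the current anchor system together with the points $z^l$ and the weight $\tau_l:=1/(8kq_l)$.

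**Step 3.** If $\varphi_i(\bar x)=f_A(\bar x)$, return $(\bar x,i)$. Otherwise choose $j\in A$ with $\varphi_j(\bar x)<\varphi_i(\bar x)$. Replace $x$ by the better of $x$ and $\operatorname{Min}(j,\varepsilon)$ for $f_A$, run $T_{l-1}$ rounds on $A$, and go to Step 1.

---

The outermost invocation has $l=k$ and no anchors. Each of the $k$ levels adds at most $1/(8k)$ and $\varepsilon/(8k)$ to the two sums that define an anchor system, so all the lists passed on are anchor systems.

One pass through Steps 1–3 is a *phase*. An invocation is *regular* if at most $M_l$ indices $i\in A$ satisfy $F_i\le\theta$.

### 5.1 Convergence analysis

We first record the cost and the progress of one round.

**Lemma 5.1.** *Algorithm 1 has the following properties.*

*(i) $\varphi_i(x_0)\le c+\varepsilon/8\le f_A(x)+\varepsilon/8$, the values $f_A(x_t)$ decrease, and at most $13/\varepsilon$ calls are made.*

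*(ii) The output $x^+$ of a successful round satisfies $f_A(x^+)\le f_A(x)-2\varepsilon$ and $f_A(x^+)<F_i$.*

*(iii) Assume (H2). If the round is terminal at $\bar x=x_s$ and $I:=\{i,i_0,\dots,i_{s-1}\}$, then $\|x_t-\bar x\|_Q^2\le5|I|\varepsilon$ for all $t\le s$.*

*Proof.* Convexity and the anchor inequalities give the first claim. In Step 3 they also give
$$\nabla\varphi_{i_t}(x_t)^\top\big(\Pi_{i_t}(v_t)-x_t\big)\le-(1-\tau)\varepsilon+\varepsilon/8\le-3\varepsilon/4 .$$
By (1) with stepsize $3\varepsilon/4$, each iteration lowers $f_A$ by at least $\varepsilon^2/4$. Step 2 is reached only while the total decrease is below $17\varepsilon/8$. This proves (i). Item (ii) follows from $c\le\min\{f_A(x),F_i+\varepsilon\}$.

For (iii), let $t<s$, and let $t'<s$ be the last time with $i_{t'}=i_t$. Since $x_t\in\mathcal K_{t'+1}$, inequality (2) gives
$$\tfrac12\|x_t-x_{t'+1}\|_Q^2\le f_A(x_t)-f_A(x_{t'+1}).$$
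Repeat this argument from $t'+1$. We reach $s$ in at most $|I|$ moves, and Cauchy–Schwarz gives $\|x_t-\bar x\|_Q^2\le2|I|\cdot17\varepsilon/8$. ∎

**Lemma 5.2.** *A regular invocation of $\operatorname{Search}_0$ runs at most $T_0+M_0+1$ rounds.*

*Proof.* After $T_0$ successful rounds, $f_A(x)\le\theta$. Each later successful round starts with an index $i$ satisfying $F_i\le f_A(x)\le\theta$, and ends below $F_i$. These indices are therefore distinct, and there are at most $M_0$ of them. ∎

The next lemma is where the common Hessian is used. If a piece outside $S$ wins in spite of the anchors, then either its minimum is substantially lower or the descent has passed through many pieces.

**Lemma 5.3.** *Assume (H2). Consider a regular invocation of $\operatorname{Search}_l$ with $l\ge1$ and $f_A(x)\le f(x^0)$. Then $|S|\le M_l$. As long as the invocations it makes are regular, it has at most $c_kq_l(1+\log\kappa)$ phases, where $c_k$ depends only on $k$.*

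*Proof.* The first value of $\mu$ is at most $\theta-T_l\varepsilon$. Consecutive values satisfy
$$\mu^+\le\min\{\mu,F_j+\varepsilon\}-2T_{l-1}\varepsilon.\tag{7}$$
Thus $\beta:=\theta-\mu$ increases, and it stays in $[T_l\varepsilon,1]$ by (H1). Every member of $S$ has $F_i\le\theta$, so $|S|\le M_l$.

Consider a phase that is followed by another. By induction on the level, the index returned in Step 2 is active for $f_S$ at $\bar x$. By the same induction, the pair comes from a terminal round on some $A'\subset S$ that uses the anchors $z^l$ and starts with $f_{A'}\le\mu$. Let $I\subset S$ be the index set of that round, as in Lemma 5.1(iii).

Each $a\in I$ has an iterate $x_t$ with $\varphi_a(x_t)\le\mu+\varepsilon/8$. Also $\mu\le\varphi_a(z_a^l)\le F_a+q_l\varepsilon$ by Step 2. Applying (2) to $x_t$ and to $z_a^l$ gives $\|z_a^l-x_t\|_Q\le3\sqrt{q_l\varepsilon}$. Hence
$$\|z_a^l-\bar x\|_Q^2\le(18q_l+10|I|)\varepsilon\qquad(a\in I).\tag{8}$$

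*Case 1: $|I|\le T_l/20$.* Since $q_l\le T_l/36$, the right side of (8) is at most $T_l\varepsilon\le\beta$. The index $j$ of Step 3 lies outside $S$, so $\varphi_j(z_a^l)>\theta$ for all $a\in I$. On the other hand, $\varphi_j(\bar x)\le\mu+\varepsilon/8$. Therefore
$$\nabla\varphi_j(\bar x)^\top(z_a^l-\bar x)=\varphi_j(z_a^l)-\varphi_j(\bar x)-\tfrac12\|z_a^l-\bar x\|_Q^2\ge\beta/4 .$$
By construction, $\bar x=(1-\tau_l)p+\tau_l\bar z$ with $p\in\mathcal C$ and $\bar z\in\operatorname{conv}\{z_a^l:a\in I\}$. So the point
$$\bar x-\tau_l(\bar z-\bar x)=(1-\tau_l)p+\tau_l\bar x$$
is feasible. Evaluating $\varphi_j$ there gives
$$F_j\le\mu+\frac\varepsilon8-\frac{\tau_l\beta}4+\frac{\tau_l^2\beta}2\le\mu+\frac\varepsilon8-\frac{\tau_l\beta}8 .$$
By (7), $\beta$ grows by a factor of at least $1+\tau_l/8$. There are thus $\mathcal O(kq_l\log\kappa)$ phases of this kind.

*Case 2: $|I|>T_l/20$.* The invocation in Step 2 is regular, so at most $M_{l-1}\le T_l/40$ members of $I$ have $F_a\le\mu-T_{l-1}\varepsilon$. Hence more than $T_l/40$ members of $S$ satisfy
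$$F_a\in(\mu-T_{l-1}\varepsilon,\ \mu+\varepsilon/8].$$
By (7), these intervals are disjoint for different phases. There are thus at most $40M_l/T_l=40q_l$ phases of this kind. ∎

### 5.2 Oracle-complexity analysis

It remains to show that sampling makes the invocations regular, and to add up their costs.

**Theorem 5.4.** *Assume (H1) and $0<\varepsilon\le LD^2$.*

*(i) A randomized method finds an $\varepsilon$-solution with probability at least $2/3$ using $\mathcal O(\kappa\min\{m^{1/3},\kappa\})$ calls.*

*(ii) If (H2) also holds, then for each fixed $k\ge1$ a randomized method does so using*
$$\mathcal O_k\big(\kappa\min\{m^{\alpha_k}\log^k(3m\kappa),\ \kappa\}\big)$$
*calls, where $\alpha_k\to2-\sqrt3$.*

*Proof.* By Lemma 5.1 and (H1), repeated rounds on $[m]$ find an $\varepsilon$-solution in $\mathcal O(\kappa^2)$ calls. For the other bounds, take $k=0$ in (i), and set
$$b:=\max\{36,\lceil m^{1/r_{k+1}}\rceil\}.$$
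Then $m\le M_kT_k^2$ and $T_k=\mathcal O_k(m^{\alpha_k})$. If $T_k>\kappa$, the bound $\mathcal O(\kappa^2)$ suffices, so assume $T_k\le\kappa$.

Draw $3T_k^2$ independent uniform indices $i$, and compute $\operatorname{Min}(i,T_k\varepsilon/2)$ for each. This costs at most $18T_k\kappa$ calls. Let $x$ be the best for $f$ among these points and $x^0$, and run $\operatorname{Search}_k([m],x)$. Any pair it returns is an $\varepsilon$-solution.

This invocation is regular if $m\le M_k$. Otherwise, with probability at least $1-e^{-3}$, we have sampled one of the $M_k$ indices with smallest $F_i$. That index has $F_i\ge f(x)-T_k\varepsilon/2>\theta$, so the invocation is again regular. For $k=0$, Lemmas 5.1 and 5.2 now prove (i).

For (ii), stop the analysis at the first irregular invocation. By Lemma 5.3 and (6), the number of invocations at level $l$ until then is at most
$$\big(c_k(1+\log\kappa)\big)^{k-l}\,T_k/T_l.\tag{9}$$

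Consider one of them, with $l\ge1$. A marked index has $F_i\ge\mu-T_{l-1}\varepsilon/2$. So if Step 2 makes an irregular invocation, there is a set of the form $\{i:F_i\le t\}$ whose first $M_{l-1}$ processed members were all left unmarked. There are at most $m$ nonempty sets of this form, and for each the probability is at most $e^{-\Lambda}$. By (9) and $T_k\le\kappa$, a large enough $C_k$ makes the probability of any irregular inner invocation at most $1/10$.

We now count the calls of an invocation at level $l\ge1$, excluding the invocations it makes.

- Steps 0 and 3 use $\mathcal O_k(\Lambda T_l\kappa)$ calls, because $q_lT_{l-1}=T_l$.
- The anchors use at most $3M_l\kappa/q_l=3T_l\kappa$ calls.
- The marked indices use, in expectation, at most $M_l\cdot\frac\Lambda{M_{l-1}}\cdot\frac{6\kappa}{T_{l-1}}=6\Lambda T_l\kappa$ calls.

An invocation at level $0$ uses $\mathcal O(T_0\kappa)$ calls. Multiplying by (9) and summing over $l$ gives an expected total of $\mathcal O_k(\Lambda^kT_k\kappa)$. Truncate the method at ten times this bound. By Markov's inequality, it succeeds with probability at least $1-e^{-3}-\frac1{10}-\frac1{10}>\frac23$. ∎

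Combining Theorems 4.8(i) and 5.4(i) gives the exact order.

**Corollary 5.5.** *Let $\min\{m,\kappa\}\ge m_0$. Under (H1), with at most $m$ pieces and in unrestricted dimension, the randomized oracle complexity of finding an $\varepsilon$-solution is*
$$\Theta\Big(\frac{LD^2}\varepsilon\,\min\Big\{m^{1/3},\frac{LD^2}\varepsilon\Big\}\Big).$$
*The same holds for the piecewise star-convex subclass in which all cells are convex.*

**Remark 3.** Let $m=\lfloor\kappa^s\rfloor$ with $0<s\le3$ fixed, and let $\kappa\to\infty$. With convex cells the complexity is of order $\kappa^{1+s/3}$. Under (H2) it lies between $\kappa^{1+s/4-o(1)}$ and $\kappa^{1+(2-\sqrt3)s+o(1)}$. In this range, a common Hessian makes the problem polynomially easier than convexity of the cells alone does. These statements concern oracle calls only, since our methods evaluate all $m$ pieces.

## 6 Conclusions

For an explicit minimum of $m$ smooth convex functions, the optimal randomized cost of certifying an active piece exceeds the convex cost by a factor of order $\min\{m^{1/3},\kappa\}$. The hard instances are piecewise star-convex, so the rate of [4] cannot hold from the first iteration with a constant independent of the number of cells.

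Three questions remain open. The exponent for a common Hessian is only located in $[1/4,\,2-\sqrt3]$. We have not determined the deterministic complexity. We also do not know the complexity when the certificate may mix the gradients of several active pieces.
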